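\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\tO}{\tilde O}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\kin}{\kappa_{\mathrm{in}}}
\newcommand{\kout}{\kappa_{\mathrm{out}}}
\newcommand{\Nin}{N^{\mathrm{in}}}
\newcommand{\Nout}{N^{\mathrm{out}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}

\title{How Many Observations Does the\\ Online Natural Gradient Lose?}
\author{Claude}
\date{Autonomous unpublished manuscript}

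\begin{document}
\maketitle

\begin{abstract}
The online natural gradient, which Ollivier identified with an extended
Kalman filter, estimates $d$ parameters from $n$ observations with a
risk equivalent to the optimal value $d/n$. We compute the next term of
this risk, and determine how far it can be improved.

Compared with maximum likelihood, the Kalman filter loses of order
$\ln^2 n$ observations in general, and of order $\ln n$ once its bias is
removed. We give both constants. They show that the Fisher matrix decay
rate prescribed by the Kalman filter is the best one only if the Fisher
matrix does not depend on the parameter.

We then prove that any regular filter that stores $k$ real numbers
besides its estimate loses at least $\frac1d\sum_{i>k}\lambda_i\ln n$
observations asymptotically, where the $\lambda_i$ are the eigenvalues of
the statistical curvature of the model. The constant is sharp for every
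$k$. For Gaussian observations of a nonlinear function of the parameter,
the bound with $k=0$ applies to every method that uses one gradient per
observation, with no condition on memory or regularity.
\end{abstract}

An online estimator sees each observation once, and has to process it
using a value of the parameter that is still inaccurate. At first order
this costs nothing: the \emph{natural gradient} with learning rate $1/t$
reaches the Cram\'er--Rao bound \cite{Ama98}. Ollivier \cite{Oll18} proved
that the online natural gradient is an \emph{extended Kalman filter} when
its learning rate $\eta_t$ equals the decay rate $\gamma_t$ of its
running Fisher matrix. He proposed $\gamma_t=\eta_t$ as a default on this
ground, and related the result to the thesis of Ljung and S\"oderstr\"om
\cite{LS83} that good recursive estimators are all essentially the same.

First-order theory cannot test this proposal. It gives the same
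asymptotic risk to every decay rate $\gamma_t=c/t$ with $c>1/2$, in every
coordinate system, and to maximum likelihood as well. To separate these
estimators we write the quadratic risk, measured in the Fisher metric and
averaged over a smooth prior, as
\[
\frac dn+\frac{D_n}{n^2}.
\]
The \emph{deficiency} $D_n$ is about $d$ times the number of observations
that have been lost. For maximum likelihood it stays bounded.

In this text we compute $D_n$ for the online natural gradient
(Theorem~\ref{thm:natgrad}). It is unbounded in general, and the formula
gives the best decay rate in closed form (Corollary~\ref{cor:rate}).

We then ask how much of the loss can be avoided by changing the
algorithm. Theorem~\ref{thm:lower} is a lower bound of order $\ln n$ in
terms of the dimension of the state of the filter. It makes no assumption
on the form of the update or on learning rates, only a smoothness
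assumption that prevents storing the data in the digits of a real number.
Theorem~\ref{thm:upper} shows that its constant is exact. In particular,
the memory that the Kalman filter spends on its covariance matrix is
enough to keep $D_n$ bounded, provided it is used to store something
else. Table~\ref{tab:main} collects these results.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Estimator & Stored besides $\theta$ & Leading term of $D_n$\\
\hline
Maximum likelihood & the sample & $O(1)$\\
Extended Kalman filter & $d(d+1)/2$ & $\av{|b|^2}\ln^2 n$\\
The same, debiased & $d(d+1)/2$ & $\av{\kout+|\partial J|^2}\ln n$\\
Decay rate $c/t$, debiased & $d(d+1)/2$ &
$\bigl\langle\kout+\frac{(c-1)^2\kin+|\partial J|^2}{2c-1}\bigr\rangle\ln n$\\
\hline
Infimum over regular filters & $0$ & $\av{\kin+\kout}\ln n$\\
 & $k$ & $\av{\sum_{i>k}\lambda_i}\ln n$\\
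 & $d(d+1)/2$ & $O(1)$\\
\hline
\end{tabular}
\caption{Deficiencies. The curvatures $\kin$, $\kout$, $\lambda_i$ are
intrinsic to the model. The bias $b$ and the derivative $\partial J$ of
the Fisher matrix depend on its coordinates. Brackets are averages over
the prior.}
\label{tab:main}
\end{table}

\paragraph*{Related work.}
First-order efficiency of recursive estimators is classical
\cite{Fab78,LS83,PJ92,Ama98}. For truncated versions of the static
extended Kalman filter in logistic regression, \cite{BGP20} proves
asymptotic efficiency and \cite{VW21} bounds the cumulative risk. Beyond
first order, the results we know for general one-pass methods are upper
bounds with polynomial remainders, such as $O(n^{-5/4})$ for trajectory
averaging \cite{GP23}, or $O(n^{-3/2})$ for the squared gradient norm of a
variance-reduced method \cite{LMWJ22}. These are non-asymptotic and do
not require a well-specified model. Here the remainder is $n^{-2}\ln n$,
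with an exact constant and a matching lower bound.

For estimators that keep the whole sample, the second-order theory is due
to Fisher, Rao and Efron \cite{Fis25,Rao61,Efr75}, and its geometric form
to Amari \cite{Ama85}. The term ``deficiency'' is from \cite{HL70}. In
that theory, replacing the sample with its maximum likelihood estimate
destroys a bounded amount of information, equal to the squared curvature.
The idea of recovering this information by also keeping the Hessian of
the log-likelihood is Fisher's, and our optimal filter relies on it. The
closest lower bound that we know is that of Liu and Ihler \cite{LI14}, who
show that curvature limits the accuracy with which maximum likelihood
estimates from several subsamples can be merged. A recursive filter may
choose what to record, and may choose again after each observation, so
that a different argument is needed.

\paragraph*{Perspectives.}
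We treat well-specified models with i.i.d.\ observations. The recurrent
models of \cite{Oll18} are not covered. Our optimal filter needs
expectations under the model, hence the law of the inputs, whereas the
Kalman filter does not. Its role here is to show that the lower bound is
sharp, and we have not tested it numerically. Finally, we do not address
global convergence: the algorithms whose deficiency we compute are
started from a preliminary estimate based on $n^{o(1)}$ observations.

\paragraph*{Organization of the text.}
Section~\ref{sec:setting} defines the model, its curvature and the
deficiency. Section~\ref{sec:natgrad} deals with the natural gradient and
the Kalman filter, and Section~\ref{sec:best} with the lower bound and
the filter that matches it. In both sections the statements come before
the proofs. Two standard concentration estimates are in the Appendix.

\section{Problem setting, curvature, deficiency}
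\label{sec:setting}

\subsection{Problem setting}

We use the static model of \cite{Oll18}. The observations
$z_t=(u_t,y_t)$ are i.i.d. The input $u_t$ has a fixed law on a compact
set. Given $u_t$, the output $y_t$ follows an exponential family with
sufficient statistics $T(y)$ and mean parameter $h(\theta,u_t)$. The
family is minimal and its natural parameter domain is open; Gaussian and
categorical outputs are the main examples. We write $p_\theta(z)$ for the
density of $z$ with respect to the product of the input law and the
reference measure of the family, and $\E_\theta$ for expectations when
the true parameter is $\theta$.

The parameter ranges over a compact set $\Theta\subset\R^d$. We assume
that $h$ is defined for $\theta$ in a neighborhood of $\Theta$, that all
its $\theta$-derivatives exist and are continuous in $(\theta,u)$, and
that distinct points of $\Theta$ give distinct laws.

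The score $g(\theta,z)$ is the gradient of $\ln p_\theta(z)$, written as a
column vector, and $\partial g$ is its derivative in $\theta$. The Fisher
matrix for a given input and the Fisher matrix of the model are
\[
J(\theta,u):=\E_\theta[gg^\top\mid u],\qquad
J(\theta):=\E_\theta[gg^\top].
\]
We assume that $J(\theta)$ is positive definite on $\Theta$.

Set $Y_t:=1+|T(y_t)|$. By compactness, $\ln p_\theta(z_t)$ and each of its
$\theta$-derivatives are $O(Y_t)$, and $Y_t$ has an exponential moment,
uniformly in $\theta$.

We fix a $C^1$ probability density $\pi$ with compact support in the
interior of $\Theta$ and with $\int|\nabla\pi|^2/\pi<\infty$. Its support
may be as small as we like. We write $\av f:=\int f\pi$, and $\E$ for the
expectation when $\theta$ is drawn from $\pi$ and the data from
$p_\theta$.

\paragraph*{General notation.}
Vectors and tensors at $\theta$ are measured in the Fisher metric. This
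means that $|\cdot|^2$ is the sum of the squared entries, in linear
coordinates in which $J(\theta)=\Id$. In the proofs we always use such
coordinates at the true parameter. For a sequence $f_t$ we set
$\bar f_t:=\frac1t\sum_{s\le t}f_s$. We abbreviate $g(\theta,z_t)$ and
$\partial g(\theta,z_t)$ at the true parameter to $g_t$ and
$\partial g_t$.

For a horizon $n$, the length of the preliminary phase and the remaining
logarithmic time are
\begin{equation}
t_0:=\bigl\lceil e^{\sqrt{\ln n}}\bigr\rceil,\qquad
L:=\ln(n/t_0)\sim\ln n.
\end{equation}
Thus $t_0$ grows more slowly than any power of $n$ and faster than any
power of $\ln n$. All limits are for $n\to\infty$ with the model fixed.

\subsection{Curvature and bias}

Project each entry of $\partial g$ orthogonally, in $L^2(p_\theta)$, onto
the span of the constants and the components of $g$. This gives
\begin{equation}
\label{eq:decomp}
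\partial g=-J+\Gamma(g)+N,
\end{equation}
where $\Gamma$ is a linear map from vectors to symmetric matrices, and
the entries of $N=N(\theta,z)$ are centered and uncorrelated with $g$.
The random matrix $N$ is the exponential curvature of the model
\cite{Efr75,Ama85}. It splits into two uncorrelated parts,
\[
\Nin:=\E_\theta[N\mid u]=J(\theta)-J(\theta,u),\qquad \Nout:=N-\Nin.
\]
We write $N_t$, $\Nin_t$, $\Nout_t$ for the values at $(\theta,z_t)$.

\begin{defi}[Curvature spectrum, bias]
Let $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\dots\ge0$ be the eigenvalues
of the covariance of $N(\theta,z)$, seen as a random vector in the space
of symmetric matrices with the Fisher norm. Set
\[
\Lambda_k:=\sum_{i>k}\lambda_i,\qquad
\kin:=\E_\theta|\Nin|^2,\qquad \kout:=\E_\theta|\Nout|^2,
\]
and define the vector field
\begin{equation}
b:=\tfrac12\,J^{-1}\,\E_\theta\Bigl[g\,
\tr\bigl(J^{-1}(\partial g+gg^\top)\bigr)\Bigr].
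\end{equation}
\end{defi}

We have $\Lambda_0=\kin+\kout$, and for $d=1$ this is the square of
Efron's curvature. At most $d(d+1)/2$ eigenvalues are nonzero. The vector
$b$ is half the trace of the coefficients of Amari's mixture connection.

Two identities will be needed. Let $G:=\E_\theta\,\partial^2g$, and view
$G$ and $\partial J$ as linear maps from vectors to matrices, like
$\Gamma$. At a point where $J=\Id$,
\begin{equation}
\label{eq:bartlett}
\partial J=-G-\Gamma,\qquad
b=-\E_\theta\bigl[(\partial g)\,g+\tfrac12G(g)\,g\bigr].
\end{equation}
The first one is the derivative of $\E_\theta\,\partial g=-J$. The second
one is the derivative of $\sum_j\E_\theta[\partial_jg_j+g_j^2]=0$.

\subsection{Deficiency}

For any estimator $\hat\theta_n$ based on $z_1,\ldots,z_n$, the deficiency
and the \emph{remainder} are
\begin{equation}
D_n(\hat\theta_n):=n^2\,\E|\hat\theta_n-\theta|^2-nd,\qquad
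R_n:=n\bigl(\hat\theta_n-\theta-J^{-1}\bar g_n\bigr).
\end{equation}
They are related by the computation behind the van Trees inequality
\cite{GL95}.

\begin{lem}[Deficiency and remainder]
\label{lem:trees}
Let $I_\pi:=\av{|J^{-1}\nabla\ln\pi|^2}$. Every estimator with finite risk
satisfies
\[
\Bigl|\sqrt{D_n+I_\pi}-\sqrt{\E|R_n|^2}\Bigr|\le\sqrt{I_\pi}.
\]
\end{lem}

\begin{proof}
The vector $V:=n\bar g_n+\nabla\ln\pi$ is the $\theta$-gradient of the
logarithm of the joint density of $\theta$ and the data. Integration by
parts in $\theta$ gives $\E[V^\top(\hat\theta_n-\theta)]=d$. Also
$\E|J^{-1}V|^2=nd+I_\pi$. Expanding the square, we get
\[
\E|R_n-J^{-1}\nabla\ln\pi|^2
=\E|n(\hat\theta_n-\theta)-J^{-1}V|^2=D_n+I_\pi,
\]
and the triangle inequality concludes.
\end{proof}

\section{The deficiency of the natural gradient and of the Kalman filter}
\label{sec:natgrad}

We study the online natural gradient of \cite{Oll18} with learning rate
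$\eta_t=1/t$ and decay rate $\gamma_t=c/t$. For $t>t_0$ it reads
\begin{align}
\label{eq:ngJ}
J_t&=\Bigl(1-\frac ct\Bigr)J_{t-1}+\frac ct\,J(\theta_{t-1},u_t),\\
\label{eq:ngtheta}
\theta_t&=\theta_{t-1}+\frac1t\,J_t^{-1}g(\theta_{t-1},z_t).
\end{align}
For $c=1$ this is the static extended Kalman filter with covariance
matrix $P_t=J_t^{-1}/t$ \cite{Oll18}.

Since $h$ is arbitrary, the likelihood may have spurious local maxima,
and some precautions are needed for the risk to tend to $0$ at all. We let
$\theta_{t_0}$ be the maximum likelihood estimate from the first $t_0$
observations, and $J_{t_0}$ the average of $J(\theta_{t_0},u_s)$ over
these observations. We also multiply the functions $J(\theta,u)$,
$J^{-1}g$ and $b$ by smooth, compactly supported cutoffs in their
arguments $\theta$ or $(\theta,J)$. The cutoffs equal $1$ near all points
$\theta$ or $(\theta,J(\theta))$ with $\theta\in\operatorname{supp}\pi$.
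The probability that they ever act is smaller than any power of $1/n$.

\subsection{The deficiency of the natural gradient: heuristics}

Maximum likelihood keeps the total score
\begin{equation}
\label{eq:U}
U_t:=\sum_{s\le t}g(\theta_t,z_s)
\end{equation}
equal to $0$. When a new observation arrives, restoring this equality
requires a Newton step, whose preconditioner is the observed information
$-\frac1t\sum_{s\le t}\partial g(\theta_t,z_s)$. The natural gradient uses
$J_t$ instead. The two matrices differ by about $t^{-1/2}$, so each step
adds an error of variance about $1/t$ to $U_t$. These errors are never
corrected, and their variances add up to a multiple of $\ln n$.

The two matrices differ for three reasons. First, $J_t$ ignores the part
$\Nout$ of the Hessian. Second, if $c\neq1$ it gives unequal weights to
past inputs. Third, its terms were computed at outdated values of the
parameter, which matters when $\partial J\neq0$. Increasing $c$ beyond $1$
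makes the third effect smaller and the second one larger.

Finally, even a Newton step leaves an error of size $1/t$ in $U_t$,
because the score is not linear. This error is not centered, and it
accumulates into a bias.

\subsection{Statement of the result for the natural gradient}

Define the \emph{debiased} estimate
\begin{equation}
\label{eq:debias}
\theta_n^{\circ}:=\theta_n-\frac Ln\,b(\theta_n).
\end{equation}

\begin{thm}[Deficiency of the online natural gradient]
\label{thm:natgrad}
Let $c>1/2$ and set
\begin{equation}
V_c:=\kout+\frac{(c-1)^2\,\kin+|\partial J|^2}{2c-1}.
\end{equation}
The algorithm \eqref{eq:ngJ}--\eqref{eq:ngtheta} satisfies
$\E_\theta\,\theta_n=\theta+b(\theta)L/n+O(1/n)$ uniformly on the support
of $\pi$, and
\begin{equation}
D_n(\theta_n)=\bigl(\av{|b|^2}+o(1)\bigr)\ln^2n,\qquad
D_n(\theta_n^\circ)=\bigl(\av{V_c}+o(1)\bigr)\ln n.
\end{equation}
For the extended Kalman filter, $V_1=\kout+|\partial J|^2$.
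\end{thm}

\paragraph*{The decay rate of the Fisher matrix.}
The bias $b$ does not depend on $c$, so the decay rate should be chosen to
minimize $\av{V_c}$. The derivative of $\av{V_c}$ in $c$ has the sign of
$c(c-1)\av{\kin}-\av{|\partial J|^2}$, which proves the following.

\begin{cor}[Best decay rate]
\label{cor:rate}
If $\av{\kin}>0$, then $\av{V_c}$ is minimal exactly at
\[
c^*=\frac12+\sqrt{\frac14+\frac{\av{|\partial J|^2}}{\av{\kin}}},
\qquad\text{where}\quad\av{V_{c^*}}=\av{\kout}+(c^*-1)\av{\kin}.
\]
In all cases, the Kalman choice $c=1$ minimizes $\av{V_c}$ if and only if
$\partial J=0$ on the support of $\pi$.
\end{cor}

So $\gamma_t=\eta_t$ is the right choice for linear regression. As soon
as the Fisher matrix varies with the parameter, it is better to forget it
faster than the Kalman filter does.

\paragraph*{An example: Tossing a coin.}
For a coin with probability $p$ of heads we have $N=0$. Put
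$\sigma:=(1-2p)^2/(p(1-p))$. In the coordinate $\theta=p$ we find $b=0$
and $|\partial J|^2=\sigma$, so the Kalman filter loses
$\av\sigma\ln n$ tosses. In the logit coordinate $|b|^2=\sigma/4$, and it
loses $\frac14\av\sigma\ln^2n$ tosses. The running mean loses a bounded
number.

The term $|\partial J|^2$ can be removed by a change of coordinates only
if the Fisher metric is flat. For a die with three or more faces, the
Fisher metric is that of a sphere. The Kalman filter then has unbounded
deficiency in every coordinate system, even after debiasing.

\subsection{Proofs for the natural gradient}
\label{sec:proofs}

We analyze a slightly more general recursion, which will be used again in
Section~\ref{sec:best}:
\begin{equation}
\label{eq:scheme}
\begin{aligned}
m_t&=\Bigl(1-\frac ct\Bigr)m_{t-1}+\frac ct\,\phi(\theta_{t-1},z_t),\\
\theta_t&=\theta_{t-1}+\frac1t\,\hat J(\theta_{t-1},m_t)^{-1}
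g(\theta_{t-1},z_t).
\end{aligned}
\end{equation}
Here $\phi(\theta,z_t)$ is a vector which is $O(Y_t)$ together with each of
its $\theta$-derivatives, and $\hat J$ is a smooth matrix-valued function.
With $m^*(\theta):=\E_\theta\,\phi(\theta,z)$, we assume that for every
$\theta$,
\begin{equation}
\label{eq:hyp}
\hat J(\theta,m^*(\theta))=J(\theta),\qquad \E_\theta[\phi\,g^\top]=0.
\end{equation}
The second condition gives $\partial m^*=\E_\theta\,\partial\phi$. As
before, $\theta_{t_0}$ is the maximum likelihood estimate, $m_{t_0}$ is
the average of $\phi(\theta_{t_0},z_s)$ over $s\le t_0$, and $\phi$ and
$\hat J^{-1}g$ are cut off away from the points $\theta$ and
$(\theta,m^*(\theta))$, $\theta\in\operatorname{supp}\pi$. The natural
gradient is the case $\phi=J(\theta,u)$, $\hat J(\theta,m)=m$.

Fix the true parameter $\theta$, with $J(\theta)=\Id$, and an exponent
$\alpha$ with $1/2<\alpha<\min(c,1)$. All estimates are uniform in
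$\theta\in\operatorname{supp}\pi$. An event holds \emph{with overwhelming
probability} (w.o.p.) if it fails with probability $O(n^{-q})$ for every
$q$. We use two symbols for error terms.
\begin{itemize}
\item $\tO(t^{-\beta})$ is a sequence which, for each $\eps>0$, is w.o.p.\
bounded by $t^{-\beta+\eps}$ for all $t_0\le t\le n$.
\item $\Xi(t^{-\beta})$ is a martingale difference bounded by a fixed
power of $Y_t$ times a $\tO(t^{-\beta})$ that is known at time $t-1$.
\end{itemize}
Note that $Y_t$ and all powers of $\ln n$ are $\tO(1)$. By
Lemma~\ref{lem:conc} in the Appendix, for deterministic weights $w_s$ and
any $\eps>0$ we have w.o.p.
\begin{equation}
\label{eq:mart}
\Bigl|\sum_s w_s\,\Xi(s^{-\beta})\Bigr|
\le t_0^{\eps}\Bigl(\sum_s|w_s|^2s^{-2\beta+2\eps}\Bigr)^{1/2}.
\end{equation}
By the same lemma, the averages of i.i.d.\ variables that occur below are
within $\tO(t^{-1/2})$ of their means.

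Introduce the error, the rescaled step, and the offset of the memory,
\[
\delta_t:=\theta_t-\theta,\qquad v_t:=t(\theta_t-\theta_{t-1}),\qquad
a_t:=m_t-m^*(\theta_t).
\]
They will be compared with $\bar g_t$, with the \emph{recursive residual}
$e_t:=g_t-\bar g_{t-1}$, and with the solution of
\begin{equation}
\label{eq:atilde}
\tilde a_t=\Bigl(1-\frac ct\Bigr)\tilde a_{t-1}
+\frac1t\bigl(c\,\phi_t-\partial m^*(e_t)\bigr),\qquad
\tilde a_{t_0}=\bar\phi_{t_0},
\end{equation}
where $\phi_t:=\phi(\theta,z_t)-m^*(\theta)$.

\begin{lem}[First-order behavior]
\label{lem:first}
Both $\delta_t$ and $a_t$ are $\tO(t^{-1/2})$, and
\[
\delta_t=\bar g_t+\tO(t^{-1}),\qquad
v_t=e_t+\Xi(t^{-1/2})+\tO(t^{-1}),\qquad
a_t=\tilde a_t+\tO(t^{-\alpha}).
\]
\end{lem}

\begin{proof}
Let $x_t:=(\delta_t,\,m_t-m^*(\theta))$. Let $F(x,z)$ be the value of
$(\hat J^{-1}g,\;c(\phi-m))$ at the point $(\theta,m^*(\theta))+x$. When
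$|x_{t-1}|\le1$, the recursion reads
\[
t(x_t-x_{t-1})=F(x_{t-1},z_t)+O(Y_t^2/t).
\]
Since $\E_\theta g=0$ and $\E_\theta\,\partial g=-\Id$,
conditions~\eqref{eq:hyp} give
\[
\E_\theta F(x,z)=-Ax+O(|x|^2),\qquad
A:=\begin{pmatrix}\Id&0\\-c\,\partial m^*&c\Id\end{pmatrix}.
\]
The products $\Pi_{t,s}:=\prod_{s<r\le t}(\Id-A/r)$ are block triangular,
with diagonal blocks of size $s/t$ and $O((s/t)^c)$. Hence
$\Pi_{t,s}=O((s/t)^\alpha)$. As long as $|x_s|\le1$ for $s<t$, we have
\[
x_t=\Pi_{t,t_0}x_{t_0}+\sum_{t_0<s\le t}\frac{\Pi_{t,s}}s
\Bigl(\Xi(1)+O\bigl(|x_{s-1}|^2+Y_s^2/s\bigr)\Bigr).
\]
The first term is $\tO(t^{-1/2})$ by Lemma~\ref{lem:mle} in the Appendix.
So is the martingale sum, by \eqref{eq:mart} and $2\alpha>1$. If
$|x_s|\le s^{-1/3}$ for all $s<t$, the rest is w.o.p.\
$O(\sum_s(s/t)^{1/2}s^{-5/3})=O(t^{-1/2})$, and so $|x_t|\le t^{-1/3}$.
By induction $x_t=\tO(t^{-1/2})$. In particular, w.o.p.\ the cutoffs never
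act.

Since $F(x,z_t)-F(0,z_t)=O(|x|Y_t)$, we can now write
\begin{equation}
\label{eq:lin}
t(x_t-x_{t-1})=(g_t,\,c\phi_t)-Ax_{t-1}+\Xi(t^{-1/2})+\tO(t^{-1}).
\end{equation}
The first component of this equation says that
\[
t\delta_t-(t-1)\delta_{t-1}=v_t+\delta_{t-1}
=g_t+\Xi(t^{-1/2})+\tO(t^{-1}).
\]
Summing, with Lemma~\ref{lem:mle} for the initial value, gives
$t\delta_t=t\bar g_t+\tO(1)$. The claims on $\delta_t$ and $v_t$ follow.

The second component of \eqref{eq:lin} equals
$c\phi_t-ca_{t-1}+\Xi(t^{-1/2})+\tO(t^{-1})$. Moreover
$t(m^*(\theta_t)-m^*(\theta_{t-1}))=\partial m^*(v_t)+\tO(t^{-1})$.
Therefore
\[
a_t-\tilde a_t=\Bigl(1-\frac ct\Bigr)(a_{t-1}-\tilde a_{t-1})
+\Xi(t^{-3/2})+\tO(t^{-2}).
\]
At time $t_0$ this difference is $\tO(t_0^{-1})$, by a Taylor expansion
and $\partial m^*=\E_\theta\,\partial\phi$. Summing with weights
$O((s/t)^\alpha)$ gives $a_t-\tilde a_t=\tO(t^{-\alpha})$.
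\end{proof}

Let $B$ be the derivative of $\hat J$ in $m$ at $(\theta,m^*(\theta))$,
and set
\begin{equation}
\tilde X_t:=\bar N_t+B\tilde a_t,\qquad
Q_n:=\sum_{t_0<t\le n}\tilde X_{t-1}\,e_t.
\end{equation}
The next proof shows that $\tilde X_t$ is, at first order, the gap between
the preconditioner and the observed information.

\begin{prop}[Second-order expansion]
\label{prop:second}
The remainder of $\theta_n$ is $R_n=bL-Q_n+r_n$, with
$\E_\theta|r_n|^2=O(1)$. The remainder of $\theta_n^\circ$ has the same
form without the term $bL$.
\end{prop}

\begin{proof}
Let $X_t:=\hat J(\theta_t,m_t)+\frac1t\sum_{s\le t}\partial
g(\theta_t,z_s)$. By \eqref{eq:hyp} and \eqref{eq:decomp},
\[
X_t=\bigl(\Id+\partial J(\delta_t)+Ba_t\bigr)
+\bigl(-\Id+\Gamma(\bar g_t)+\bar N_t+G(\delta_t)\bigr)+\tO(t^{-1}).
\]
By Lemma~\ref{lem:first} and \eqref{eq:bartlett}, the terms in
$\partial J$, $\Gamma$ and $G$ cancel up to $\tO(t^{-1})$. Thus
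\begin{equation}
\label{eq:X}
X_t=\tilde X_t+\tO(t^{-\alpha}),\qquad X_t=\tO(t^{-1/2}).
\end{equation}

We now follow the total score \eqref{eq:U}. Expand each
$g(\theta_t,z_s)$ around $\theta_{t-1}$, and use
$g(\theta_{t-1},z_t)=\hat J(\theta_{t-1},m_t)\,v_t$ and
$v_t=g_t+\tO(t^{-1/2})$. This gives
\[
U_t-U_{t-1}=\Bigl[\hat J(\theta_{t-1},m_t)
+\frac1t\sum_{s\le t}\partial g(\theta_{t-1},z_s)\Bigr]v_t
+\frac{G(g_t)\,g_t}{2t}+\tO(t^{-3/2}).
\]
The bracket equals
$X_{t-1}+\frac1t(cB\phi_t+\partial g_t+\Id)+\tO(t^{-3/2})$. So
\[
U_t-U_{t-1}=X_{t-1}v_t
+\frac1t\Bigl(cB\phi_t+\partial g_t+\Id+\tfrac12G(g_t)\Bigr)g_t
+\tO(t^{-3/2}).
\]
By \eqref{eq:hyp} and \eqref{eq:bartlett}, the middle term is
$-b/t+\Xi(t^{-1})$. In the first term, $X_{t-1}$ and $\tilde X_{t-1}$ are
known at time $t-1$, so Lemma~\ref{lem:first} and \eqref{eq:X} give
\[
X_{t-1}v_t=\tilde X_{t-1}e_t+\Xi(t^{-\alpha})+\tO(t^{-\alpha-1/2}).
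\]
Since $\alpha>1/2$, the sum of all the error terms over $t>t_0$ is
w.o.p.\ $o(1)$; for the martingale terms this is \eqref{eq:mart} with
$\eps$ small. Moreover $U_{t_0}=0$ w.o.p. Hence, w.o.p.,
\[
U_n=Q_n-bL+o(1).
\]

On the other hand, expanding $U_n$ around $\theta$ gives
\begin{equation}
\label{eq:UR}
R_n=-U_n+\sum_{s\le n}(\partial g_s+\Id)\,\delta_n
+O\Bigl(|\delta_n|^2\sum_{s\le n}Y_s\Bigr).
\end{equation}
We have $|\delta_n|\le|\bar g_n|+n^{-1/2}$ w.o.p. On this event the last
two terms are bounded in $L^2$, by the usual moment bounds for i.i.d.\
sums. The exceptional events contribute $o(1)$ to $\E_\theta|r_n|^2$ by
the Cauchy--Schwarz inequality. Indeed, $Q_n$ has a fourth moment
polynomial in $n$, and so does $R_n$ because of the cutoffs.

The last claim holds because $L\,(b(\theta_n)-b(\theta))\to0$ in $L^2$.
\end{proof}

For maximum likelihood, \eqref{eq:UR} holds with $U_n=0$, which recovers
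the classical fact that its deficiency is bounded.

The sum $Q_n$ is not a martingale with respect to the observations,
because $e_t$ has conditional mean $-\bar g_{t-1}$. Its first two moments
nevertheless behave as if it were one.

\begin{lem}
\label{lem:Q}
We have $\E_\theta Q_n=0$ and
\[
\bigl(\E_\theta|Q_n|^2\bigr)^{1/2}
=\Bigl(\sum_{t_0\le t<n}\bigl(1+\tfrac1t\bigr)\,
\E_\theta|\tilde X_t|^2\Bigr)^{1/2}+O(1).
\]
\end{lem}

\begin{proof}
The vectors $\zeta_s:=(g_s,N_s,\phi_s)$ are i.i.d.\ and centered, and
$Q_n=\sum_{r,s}q_{rs}(\zeta_r,\zeta_s)$ for some deterministic bilinear
maps $q_{rs}$. By \eqref{eq:atilde}, the coefficient of $\zeta_s$ in
$\tilde X_t$ is $O(s^{\alpha-1}t^{-\alpha})$ for $s\le t$, and $0$ for
$s>t$. For $s<t$ the coefficient of $g_s$ in $e_t$ is $-1/(t-1)$. Hence
\[
q_{ss}=O\Bigl(\sum_{t>s}s^{\alpha-1}t^{-\alpha-1}\Bigr)=O(1/s),
\]
and the diagonal part of $Q_n$ has bounded variance. The mean of $Q_n$ and
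the second moment of its off-diagonal part depend only on the covariance
of $\zeta_s$. The same is true of $\E_\theta|\tilde X_t|^2$. So it is
enough to prove the lemma for Gaussian $\zeta_s$ with this covariance.

A direct computation shows that the $e_t$ are uncorrelated with each
other and have covariance $\frac t{t-1}\Id$. They are also uncorrelated
with all the $N_s$ and $\phi_s$, by \eqref{eq:decomp} and \eqref{eq:hyp}.
In the Gaussian case, this means independence. Now $\tilde X_{t-1}$ is a
function of the $N_s$, the $\phi_s$, and the $e_s$ with $s<t$. So the
terms of $Q_n$ are centered and orthogonal, and the formula holds with no
error term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:natgrad}]
For the natural gradient, $B=\Id$, $m^*=J$ and $\phi_s=-\Nin_s$. Solve
\eqref{eq:atilde} using $\prod_{s<r\le t}(1-c/r)=(s/t)^c(1+O(1/s))$. Up to
these factors $1+O(1/s)$, the term of index $s>t_0$ in $t\tilde X_t$ is
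\[
\Nout_s+\bigl(1-c\,(s/t)^{c-1}\bigr)\Nin_s-(s/t)^{c-1}\,\partial J(e_s).
\]
All these summands are uncorrelated. The indices $s\le t_0$ contribute
$O((t_0/t)^{2\alpha-1})$ to $t\,\E_\theta|\tilde X_t|^2$. Since
\[
\int_0^1(1-cx^{c-1})^2\,dx=\frac{(c-1)^2}{2c-1},\qquad
\int_0^1x^{2c-2}\,dx=\frac1{2c-1},
\]
the quantity $t\,\E_\theta|\tilde X_t|^2$ is bounded, and tends to $V_c$
when $t_0$ and $t/t_0$ tend to infinity. Lemma~\ref{lem:Q} then gives
$\E_\theta|Q_n|^2=(V_c+o(1))L$.

The formula for the bias follows from Proposition~\ref{prop:second},
because $\bar g_n$ and $Q_n$ are centered. The two deficiencies follow
from Proposition~\ref{prop:second} and Lemma~\ref{lem:trees}.
\end{proof}

\section{The smallest deficiency of a recursive filter}
\label{sec:best}

\subsection{Regular filters, linear measurements}

A bound on the dimension of the state is no restriction by itself. If $z$
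takes finitely many values, the whole sample can be written in the digits
of one real number. The output of such a filter is an extremely irregular
function of its state, and this is what we exclude.

\begin{defi}[Regular filter]
\label{def:regular}
A \emph{filter with $k$ auxiliary numbers} has a state $S_t\in\R^{d+k}$.
The state $S_{t_0}$ is any function of the first $t_0$ observations, and
then
\[
S_t=\Phi_t(S_{t-1},z_t)\quad(t_0<t\le n),\qquad
\hat\theta_n=\Psi_n(S_n).
\]
All these maps are measurable and may depend on $n$.

Let $\Psi_t(S)$ be the final estimate obtained from the state $S$ at time
$t$ and the observations $z_{t+1},\ldots,z_n$. The filter is
\emph{regular} if the $\Psi_t$ are differentiable, and if there are
predicted states $S_{t|t-1}$, depending only on $z_1,\ldots,z_{t-1}$, for
which the linearization errors
\[
\rho_t:=n\bigl[\Psi_t(S_t)-\Psi_t(S_{t|t-1})
-\Psi_t'(S_{t|t-1})(S_t-S_{t|t-1})\bigr]
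\]
satisfy $\sum_{t_0<t\le n}\E|\rho_t|^2=o(\ln n)$. We also require $S_t$,
$S_{t|t-1}$, $\Psi_t(S_{t|t-1})$ and $\Psi'_t(S_{t|t-1})$ to be
square-integrable.
\end{defi}

This condition leaves a wide margin. Take $S_{t|t-1}=S_{t-1}$. If the
state moves by $O(1/t)$ at each step, it is enough that
$\Psi_t''=o(t^{3/2}/n)$. The natural size of $\Psi_t''$ is $t/n$, the
share of the first $t$ observations in the final estimate.

In the most common setting for Kalman filtering, we can dispense with
regularity and with the bound on memory.

\begin{defi}[Method with $d+k$ measurements]
\label{def:meas}
Suppose that there is no input and that $y_t$ is Gaussian with mean
$h(\theta)$ and known covariance. A \emph{method with $d+k$ measurements}
sees $y_1,\ldots,y_{t_0}$, and for $t>t_0$ sees only $K_ty_t$. Here $K_t$
is a matrix with $d+k$ rows. Both $K_t$ and the final estimate are
arbitrary measurable functions of what the method has seen before.
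\end{defi}

In this model a gradient of the log-likelihood of $y_t$, at any point,
amounts to $d$ measurements. So the case $k=0$ contains every method that
uses one gradient per observation. Examples are the natural gradient with
any rates, initialization and regularization, momentum methods, and
trajectory averaging. It also contains every filter on $\theta$ in which
$y_t$ enters only as a gain matrix times an innovation, such as the
unscented and second-order Kalman filters.

\subsection{Statement of the lower bound and of its sharpness}

\begin{thm}[Lower bound]
\label{thm:lower}
Every regular filter with $k$ auxiliary numbers satisfies
\begin{equation}
\liminf_{n\to\infty}\frac{D_n(\hat\theta_n)}{\ln n}\ge\av{\Lambda_k}
=\int\sum_{i>k}\lambda_i(\theta)\,\pi(\theta)\,d\theta.
\end{equation}
In the Gaussian model of Definition~\ref{def:meas}, so does every method
with $d+k$ measurements.
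\end{thm}

To match this bound we keep a running average of $k$ components of the
curvature, and subtract it from the Fisher matrix. Let $M(\theta)$ be a
linear map from symmetric matrices to $\R^k$, and $M'(\theta)$ a linear
map in the other direction, both smooth in $\theta$. The
\emph{curvature-corrected natural gradient} is
\begin{equation}
\label{eq:corrected}
\begin{aligned}
m_t&=\Bigl(1-\frac1t\Bigr)m_{t-1}
+\frac1t\,M(\theta_{t-1})N(\theta_{t-1},z_t),\\
\theta_t&=\theta_{t-1}
+\frac1t\bigl(J(\theta_{t-1})-M'(\theta_{t-1})\,m_t\bigr)^{-1}
g(\theta_{t-1},z_t).
\end{aligned}
\end{equation}
It is initialized and cut off as in Section~\ref{sec:proofs}, and its
output is the debiased estimate~\eqref{eq:debias}.

\begin{thm}[Sharpness]
\label{thm:upper}
The algorithm \eqref{eq:corrected} is a regular filter with $k$ auxiliary
numbers. In the Gaussian model of Definition~\ref{def:meas} it is also a
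method with $d+k$ measurements. For every $\eps>0$, the maps $M$ and $M'$
can be chosen so that
\[
\lim_{n\to\infty}\frac{D_n(\theta_n^\circ)}{\ln n}\le\av{\Lambda_k}+\eps.
\]
For $k=0$ the limit is exactly $\av{\Lambda_0}$. For $k=d(d+1)/2$ and
$M'M=\Id$, the deficiency is bounded.
\end{thm}

For $k=0$, \eqref{eq:corrected} is Amari's original natural gradient,
which evaluates the exact Fisher matrix at the current point. Once
debiased, it is therefore optimal at second order among regular filters
whose state has the dimension of the parameter.

\paragraph*{An example: Estimating an angle.}
Let $y_t$ be the point $r(\cos\theta,\sin\theta)$ plus standard Gaussian
noise in the plane, with $\theta$ in an arc. Then $b=0$, $\partial J=0$
and $\Lambda_0=\kout=1/r^2$. By Theorem~\ref{thm:natgrad} the Kalman
filter loses $(1+o(1))\,r^{-2}\ln n$ observations. By
Theorem~\ref{thm:lower}, no method using one gradient per observation has
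a better constant, even if it remembers all past gradients. One more
measurement per observation makes the loss bounded.

\paragraph*{The price of approximating the covariance matrix.}
In large dimension the Kalman covariance is replaced with a diagonal,
block-diagonal or low-rank approximation. Consider linear regression with
unit noise and inputs uniform on the sphere of radius $\sqrt d$, $d\ge2$.
Then $N=\Id-uu^\top$. Its covariance is $\frac{2d}{d+2}$ times the
projection onto traceless symmetric matrices. So the best constant with
$k$ auxiliary numbers is
\[
\Lambda_k=\frac{2d}{d+2}\,\max\Bigl(\frac{d(d+1)}2-1-k,\;0\Bigr).
\]
Any regular filter with $o(d^2)$ memory thus loses at least about
$d\ln n$ observations, and this holds even though $J$ is known in advance.

\subsection{Proofs for recursive filters}

An efficient estimator must respond to $z_t$ through the score
$g(\theta,z_t)$ at the true parameter. A filter can respond only through
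$d+k$ functions of $z_t$, which it has to choose while $\theta$ is still
uncertain by $t^{-1/2}$. The first two lemmas compute the resulting error.

Call \emph{admissible} a vector space $W$ of functions of $z$ that
contains the constants and has dimension at most $d+k+1$. Let
$\tilde g:=J^{-1/2}g$ be the normalized score, and set
\begin{equation}
\Delta(\theta,W):=\sum_{i=1}^d\,\inf_{w\in W}
\E_\theta\bigl(\tilde g_i(\theta,z)-w(z)\bigr)^2
=\inf_{w\in W^d}\E_\theta\bigl|J^{-1}g(\theta,z)-w(z)\bigr|^2.
\end{equation}
This quantity does not change under a linear change of coordinates.

\begin{lem}[Approximating nearby scores]
\label{lem:geom}
Let $\theta$ be an interior point of $\Theta$ with $J(\theta)=\Id$. Let
$\theta_j\to\theta$ and $\tau_j\downarrow0$, and let $\mu_j$ be
probability measures that converge weakly to the standard Gaussian on
$\R^d$, with $\theta_j+\tau_jx\in\Theta$ for $\mu_j$-almost every $x$. For
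any admissible spaces $W_j$,
\[
\liminf_{j\to\infty}\;\tau_j^{-2}\int\Delta(\theta_j+\tau_jx,W_j)\,\mu_j(dx)
\ge\Lambda_k(\theta).
\]
\end{lem}

\begin{proof}
Passing to a subsequence, we may assume that the left-hand side is a
finite limit $\ell$. Fix a radius $r>0$, and let
$\nu_j(z):=\min_{|x|\le r}p_{\theta_j+\tau_jx}(z)$. We work in the $L^2$
space of the reference measure. Let $P_j$ be the orthogonal projection
onto the orthogonal complement of $(\sqrt{\nu_j}\,W_j)\cap L^2$. Then
$\Id-P_j$ has rank at most $d+k+1$, and $P_j\sqrt{\nu_j}=0$.

Consider the following $d$-tuples of functions, which depend on $j$:
\[
f_0:=\tau_j^{-1}P_j\bigl(\sqrt{\nu_j}\,\tilde g(\theta_j,\cdot)\bigr),
\qquad
f_l:=P_j\bigl(\sqrt{\nu_j}\,\partial_l\tilde g(\theta_j,\cdot)\bigr)
\quad(1\le l\le d).
\]
For $|x|\le r$ we have $p_{\theta_j+\tau_jx}\ge\nu_j$, so Taylor's formula
gives
\[
\tau_j^{-1}\Delta(\theta_j+\tau_jx,W_j)^{1/2}
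\ge\Bigl\|f_0+\sum_lx_lf_l\Bigr\|-O(\tau_j).
\]
The $f_l$ with $l\ge1$ are bounded. As $\ell$ is finite, $f_0$ is bounded
too. Square the inequality and integrate it over $|x|\le r$. The cross
terms tend to $0$, by weak convergence and the symmetry of the Gaussian.
Therefore
\begin{equation}
\label{eq:ell}
\ell\ge\omega_r\,\liminf_j\sum_{l=1}^d\|f_l\|^2,
\end{equation}
where $\omega_r$ is the Gaussian integral of $x_1^2$ over $|x|\le r$.

Write $p:=p_\theta$. By dominated convergence, $\sqrt{\nu_j}$,
$\sqrt{\nu_j}\,\tilde g(\theta_j,\cdot)$ and
$\sqrt{\nu_j}\,\partial_l\tilde g(\theta_j,\cdot)$ converge in $L^2$ to
$\sqrt p$, $\sqrt p\,g$ and $\sqrt p\,\partial_l\tilde g$. Since
$P_j\sqrt{\nu_j}=0$ and $\tau_jf_0\to0$, we get
\begin{equation}
\label{eq:tangent}
P_j\sqrt p\to0,\qquad P_j(\sqrt p\,g_i)\to0\quad(1\le i\le d).
\end{equation}
By \eqref{eq:decomp}, $\partial_l\tilde g_i-N_{il}$ is a linear
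combination of $1,g_1,\ldots,g_d$. Let $\psi_1,\psi_2,\ldots$ be the
normalized principal components of $N$ for its nonzero eigenvalues. Then
\[
\sum_l\|f_l\|^2=\sum_{i,l}\|P_j(\sqrt p\,N_{il})\|^2+o(1)
=\sum_a\lambda_a(1-\chi_a)+o(1),
\]
where $\chi_a:=\|(\Id-P_j)(\sqrt p\,\psi_a)\|^2\in[0,1]$.

The functions $\sqrt p$, $\sqrt p\,g_i$, $\sqrt p\,\psi_a$ are orthonormal.
So the squared norms of their images under $\Id-P_j$ add up to at most
$d+k+1$. By \eqref{eq:tangent}, the first $d+1$ of these tend to $1$,
hence $\sum_a\chi_a\le k+o(1)$. As the $\lambda_a$ are nonincreasing,
$\sum_a\lambda_a(1-\chi_a)\ge\Lambda_k-o(1)$. Insert this
in~\eqref{eq:ell} and let $r\to\infty$, so that $\omega_r\to1$.
\end{proof}

\begin{lem}[Error at one step]
\label{lem:step}
Let $\Delta_t$ be the infimum of $\E\,\Delta(\theta,W)$ over all admissible
spaces $W$ chosen as a function of $z_1,\ldots,z_t$. Then
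$\liminf_{t\to\infty}t\Delta_t\ge\av{\Lambda_k}$.
\end{lem}

\begin{proof}
We use the Bernstein--von Mises theorem \cite[Theorem~10.1]{vdV98} in the
following form. If the true parameter $\theta$ satisfies $\pi(\theta)>0$,
and $\theta'$ is drawn from the posterior given $z_1,\ldots,z_t$, then the
total variation distance between the conditional law of
$\sqrt t\,(\theta'-\theta-J(\theta)^{-1}\bar g_t)$ and
$\mathcal N(0,J(\theta)^{-1})$ tends to $0$ in probability. The theorem
requires differentiability in quadratic mean, an invertible Fisher
matrix, a continuous prior density, and uniformly consistent tests. The
first three hold by our assumptions. The tests are provided by the
maximum likelihood estimate, which is uniformly consistent on
$\operatorname{supp}\pi$ (Lemma~\ref{lem:mle}).

Choose $W_t$ within $t^{-2}$ of the infimum. Conditioning on the data, we
have
\[
t\,\E\,\Delta(\theta,W_t)
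=\E\Bigl[t\int\Delta(\theta',W_t)\,\pi(d\theta'\mid z_1,\ldots,z_t)\Bigr].
\]
Any sequence of times has a subsequence along which the convergence above
is almost sure. Along it, apply Lemma~\ref{lem:geom} with scale $t^{-1/2}$
and center $\theta+J(\theta)^{-1}\bar g_t$. It shows that the lower limit
of the bracket is almost surely at least $\Lambda_k(\theta)$. Fatou's
lemma concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the risk is finite. Write $\E_t$ for the expectation
given $\theta$ and $z_1,\ldots,z_t$, and let
$H_t:=(\E_t-\E_{t-1})(n\hat\theta_n)$. The martingale increments of $R_n$
are $H_t-J^{-1}g_t$. They are orthogonal, so
\begin{equation}
\label{eq:orth}
\E|R_n|^2\ge\sum_{t_0<t\le n}\E|H_t-J^{-1}g_t|^2.
\end{equation}

Consider a regular filter. For each $t$,
\[
n\hat\theta_n=n\Psi_t(S_{t|t-1})
+n\Psi_t'(S_{t|t-1})(S_t-S_{t|t-1})+\rho_t.
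\]
Neither $\Psi_t(S_{t|t-1})$ nor $\Psi_t'(S_{t|t-1})$ involves $z_t$. As
the observations are independent given $\theta$, the images of these two
quantities under $\E_t$ depend only on $\theta$ and $z_1,\ldots,z_{t-1}$.
Hence
\[
H_t=w_t(z_t)+\rho'_t,\qquad \rho_t':=(\E_t-\E_{t-1})\rho_t,
\]
where, given $\theta$ and $z_1,\ldots,z_{t-1}$, the function $w_t$ is an
affine function of $\Phi_t(S_{t-1},\cdot)$. Its components lie in the span
of the constants and of the $d+k$ coordinates of $\Phi_t(S_{t-1},\cdot)$.
This span is admissible and depends only on $z_1,\ldots,z_{t-1}$.
Therefore $\E|w_t(z_t)-J^{-1}g_t|^2\ge\Delta_{t-1}$. Also
$\E|\rho_t'|^2\le\E|\rho_t|^2$. By \eqref{eq:orth}, the triangle
inequality and Lemma~\ref{lem:step},
\[
\sqrt{\E|R_n|^2}\ge\Bigl(\sum_{t_0<t\le n}\Delta_{t-1}\Bigr)^{1/2}
-\Bigl(\sum_{t_0<t\le n}\E|\rho_t|^2\Bigr)^{1/2}
\ge\bigl(\av{\Lambda_k}^{1/2}-o(1)\bigr)\sqrt{\ln n}.
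\]
Lemma~\ref{lem:trees} turns this into the bound on $D_n$.

Consider now a method with $d+k$ measurements. Then $\E_t\hat\theta_n$ is
a function of $\theta$ and of what the method has seen up to time $t$. So,
given $\theta$ and $y_1,\ldots,y_{t-1}$, the increment $H_t$ is a function
of $K_ty_t$. The pair $(g_t,K_ty_t)$ is then jointly Gaussian, so that the
best approximation of $J^{-1}g_t$ by a function of $K_ty_t$ is affine.
Taking for $W$ the affine functions of $K_ty$, we get
$\E|H_t-J^{-1}g_t|^2\ge\Delta_{t-1}$, and we conclude as before.
\end{proof}

It remains to treat the curvature-corrected filter. The next lemma applies
to it, and also to the extended Kalman filter.

\begin{lem}[Regularity]
\label{lem:reg}
For $c=1$, the recursion \eqref{eq:scheme} with output $\theta_n^\circ$ is
a regular filter.
\end{lem}

\begin{proof}
Take $S_t=(\theta_t,m_t)$ and $S_{t|t-1}=S_{t-1}$, so that
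$S_t-S_{t|t-1}=\tO(t^{-1})$. Fix $t$ and $\tau\in[0,1]$, and restart the
recursion at time $t$ from $S:=S_{t-1}+\tau(S_t-S_{t-1})$. The estimates
below are uniform in $t$ and $\tau$.

The induction in the proof of Lemma~\ref{lem:first} applies to the new
trajectory, which is therefore within $\tO(s^{-1/2})$ of
$(\theta,m^*(\theta))$ at all times $s\ge t$. Along it, step $s$ has
second derivative $\tO(s^{-1})$ and Jacobian matrix
\[
\Id-A/s+\Xi(s^{-1})+\tO(s^{-3/2}).
\]
Let $\mathcal P_{s,r}$ be the product of these Jacobian matrices from time
$r$ to time $s$.

For $c=1$ we have $(A-\Id)^2=0$. Hence $\Pi_{s,t}=O(\frac ts\ln n)$ and
$\Pi_{s,t}^{-1}=O(\frac st\ln n)$. Set
$Z_s:=\Pi_{s,t}^{-1}\mathcal P_{s,t}$. As long as $Z_{s-1}$ has operator
norm at most $2$, we get $Z_s-Z_{s-1}=\Xi(s^{-1})+\tO(s^{-3/2})$. Applying
\eqref{eq:mart} to the increments stopped when this norm exceeds $2$, we
find that w.o.p.\ $Z_s=\Id+o(1)$ for all $s$. Thus, w.o.p.,
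\[
\mathcal P_{s,r}=\Pi_{s,t}Z_sZ_r^{-1}\Pi_{r,t}^{-1}
=O\Bigl(\frac rs\ln^2n\Bigr)\qquad(t\le r\le s\le n).
\]
The output map \eqref{eq:debias} has bounded first and second derivatives.
By the chain rule, w.o.p.\ and for any small $\eps>0$,
\[
\Psi_t''(S)=O(\ln^6n)\Bigl(\frac{t^2}{n^2}
+\sum_{t<s\le n}\frac sn\,s^{-1+\eps}\,\frac{t^2}{s^2}\Bigr)
=O\bigl(t^{1+2\eps}/n\bigr).
\]

We still have to control the exceptional events. Because of the cutoffs,
the first and second derivatives of step $s$ are bounded everywhere by
$1+O(Y_s^q/s)$ and $O(Y_s^q/s)$ respectively, for some fixed $q$. As the
$Y_s$ are independent, each moment of $S_t$, $\Psi_t(S)$, $\Psi_t'(S)$ and
$\Psi_t''(S)$ is at most polynomial in $n$. This gives the required
integrability, and shows that the exceptional events are negligible.

Taylor's formula with integral remainder over $\tau$ now gives
$\E|\rho_t|^2=O(t^{-3/2})$. The sum over $t>t_0$ tends to $0$.
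\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm \eqref{eq:corrected} is the recursion \eqref{eq:scheme} with
$c=1$, $\phi=MN$ and $\hat J(\theta,m)=J(\theta)-M'(\theta)m$. Since $N$
is centered and uncorrelated with $g$, we have $m^*=0$, and
\eqref{eq:hyp} holds. The filter is regular by Lemma~\ref{lem:reg}. In the
Gaussian model both $g$ and $N$ are affine in $y$, so each step uses $d+k$
measurements.

Here $B=-M'$, and \eqref{eq:atilde} gives $\tilde a_t=M\bar N_t$. Thus
$\tilde X_t=(\Id-M'M)\bar N_t$. By Proposition~\ref{prop:second},
Lemma~\ref{lem:Q} and Lemma~\ref{lem:trees},
\begin{equation}
\label{eq:value}
\lim_{n\to\infty}\frac{D_n(\theta_n^\circ)}{\ln n}
=\bigl\langle\E_\theta|(\Id-M'M)N|^2\bigr\rangle.
\end{equation}
For $k=0$ this is $\av{\Lambda_0}$. If $M'M=\Id$, then $Q_n=0$, and the
deficiency is bounded.

For general $k$, choose bounded measurable $M$ and $M'$ such that
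$M'(\theta)M(\theta)$ is the orthogonal projection onto $k$ leading
eigenvectors of the covariance of $N(\theta,z)$. For these maps the
right-hand side of \eqref{eq:value} equals $\av{\Lambda_k}$. Their
mollifications are smooth, uniformly bounded, and converge to them almost
everywhere. By dominated convergence, some mollification gives a value at
most $\av{\Lambda_k}+\eps$.
\end{proof}

\appendix
\section{Appendix: two concentration estimates}

We keep the notation of Section~\ref{sec:proofs}.

\begin{lem}
\label{lem:conc}
Let $\xi_s$, $s\le n$, be martingale differences with
$|\xi_s|\le C_sY_s^q$, where $q$ is fixed and $C_s$ is known at time
$s-1$. Suppose that w.o.p.\ $C_s\le\sigma_s$ for all $s$, with $\sigma_s$
deterministic. For any deterministic matrices $w_s$ and any $\eps>0$, we
have w.o.p.
\[
\Bigl|\sum_sw_s\xi_s\Bigr|\le
t_0^\eps\Bigl(\sum_s|w_s|^2\sigma_s^2\Bigr)^{1/2}.
\]
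This holds simultaneously for any family of weight sequences whose size is
polynomial in $n$.
\end{lem}

\begin{proof}
Replace $\xi_s$ with $0$ when $C_s>\sigma_s$. This preserves the
martingale property, and w.o.p.\ changes nothing. Since $Y_s$ has an
exponential moment, $\|Y_s^q\|_{L^r}=O(r^q)$. By the inequalities of
Burkholder and Minkowski, for $r\ge2$ the $L^r$ norm of the sum is
$O(r^{q+1})(\sum_s|w_s|^2\sigma_s^2)^{1/2}$. Markov's inequality with
$r=\ln n$ bounds the probability of failure by
$\bigl(O(\ln^{q+1}n)/t_0^\eps\bigr)^{\ln n}$. This is smaller than any
power of $1/n$, uniformly in the weights.
\end{proof}

\begin{lem}
\label{lem:mle}
Let $\theta_t^{\mathrm{ML}}$ maximize the likelihood of $z_1,\ldots,z_t$
over $\Theta$. Then $\theta_t^{\mathrm{ML}}=\theta+\bar g_t+\tO(t^{-1})$,
and w.o.p.\ $\sum_{s\le t}g(\theta_t^{\mathrm{ML}},z_s)=0$ for all
$t_0\le t\le n$.
\end{lem}

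\begin{proof}
Apply Lemma~\ref{lem:conc} to the average log-likelihood at the points of
a grid of mesh $1/t$ in $\Theta$. The Lipschitz constant of this function
is $O(\bar Y_t)=\tO(1)$, so it is within $\tO(t^{-1/2})$ of its mean
uniformly on $\Theta$. By compactness, identifiability and positivity of
$J$, the Kullback--Leibler divergence between $p_\theta$ and $p_{\theta'}$
is at least a constant times $|\theta'-\theta|^2$. Hence
$\delta:=\theta_t^{\mathrm{ML}}-\theta$ is $\tO(t^{-1/4})$.

So w.o.p.\ the maximizer is an interior point, and the total score
vanishes there. Expanding this equation around $\theta$ gives
\[
0=\bar g_t-\delta+\tO(t^{-1/2})\,|\delta|+\tO(1)\,|\delta|^2.
\]
This yields first $\delta=\tO(t^{-1/2})$, and then
$\delta=\bar g_t+\tO(t^{-1})$.
\end{proof}

\end{document}
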